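\documentclass[a4paper,11pt]{article}
\usepackage[total={6in,9in]{geometry}}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Pb}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Udp}{\U^{\mathrm{dp}}}
\newcommand{\Ueq}{\U^{\mathrm{eq}}}
\newcommand{\Uobl}{\U^{\mathrm{obl}}}
\newcommand{\Uco}{\U^{\mathrm{co}}}
\newcommand{\Ualg}{\U^{\mathrm{alg}}}
\newcommand{\Ugam}{\U^{\gamma\text{-}\mathrm{eq}}}
\newcommand{\xeq}{x^{\mathrm{eq}}}
\newcommand{\xalg}{x^{\mathrm{alg}}}
\newcommand{\so}{\sigma^{\circ}}
\newcommand{\smax}{\sigma_{\max}}

\title{On Fair Selection under Differential Variance and Competition:\\
Demographic Parity Benefits Bayesian Decision Makers}
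\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When estimates of quality are noisier for some demographic groups than for others, a quota is known to help a decision maker who ignores the difference and to hurt a Bayesian one. We show that competition reverses the second conclusion. In our model, $N\ge2$ identical decision makers observe independent noisy estimates of the same candidates and make simultaneous offers. Each knows all the parameters and anticipates which offers will be accepted. This game has a unique equilibrium. We prove that imposing demographic parity on hires \emph{strictly increases the utility of every decision maker}. This holds for every budget, every sufficiently regular quality distribution and any number of groups, provided that the noise levels are unequal and at most $c(\log N)^{1/6}$, where $c$ depends only on the distribution and the budget. In this range the equilibrium overrepresents the high-variance groups, as group-oblivious selection does. The range is sharp: we find the critical noise level, with its exact constant, as $N\to\infty$. For small noise, or for many decision makers, parity delivers asymptotically all the gain from coordinating on common thresholds. Finally, unregulated Bayesian decision makers can do almost as badly as a lottery in markets where parity does much better.
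\end{abstract}

\section{Introduction}

\paragraph{Discrimination in selection and the role of differential variance}
Employers and colleges choose among candidates by estimating their quality, and the estimates are rarely equally precise for all demographic groups. It has been known since Phelps \cite{phelps} that this \emph{differential variance} produces unequal outcomes even if the groups are equally able and nobody is biased. Fairness mechanisms such as the four-fifths rule and demographic parity limit the inequality by constraining selection rates. A standard objection is that they lower the quality of those selected.

\paragraph{Formal analysis of fairness mechanisms for a single decision maker}
Emelianov, Gast, Gummadi and Loiseau \cite{eggl20,eggl22} examined this objection. For normal, group-independent quality and a budget below one half, they found a dichotomy. A \emph{group-oblivious} decision maker, who ranks by raw estimates, overrepresents the high-variance group and gains from demographic parity. A \emph{Bayesian} decision maker underrepresents that group and loses from demographic parity. The loss looks unavoidable, since a constraint cannot help someone who already optimizes. Accordingly, \cite{eggl22} advises a policy maker to begin by finding out which kind of decision maker is being regulated.

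\paragraph{The role of competition}
Fairness rules, however, apply to whole markets, in which several decision makers evaluate the same candidates. A decision maker who lowers a threshold hires two kinds of people. Some would have stayed unhired. Others would have gone to a rival, and they tend to be better, since the rival also rated them highly. Hiring them is a private gain that adds nothing to the market as a whole. The size of this gain depends on the noise, so it differs across groups and distorts the composition of hires. We therefore ask: \emph{does fairness still cost utility when Bayesian decision makers compete?}

\paragraph{Our model and overview of our results}
We keep the estimates, the utility and the fairness rule of \cite{eggl22}, and split the budget among $N$ identical decision makers. Candidates with several offers accept one at random. Quality has the same distribution in all groups, and this distribution need not be normal. There is no bias, no mistaken belief and no investment by candidates.

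The game has a unique equilibrium (Lemma~\ref{lem:eq}). Suppose that the noise standard deviations are unequal and at most $c(\log N)^{1/6}$. For every $N\ge2$, the dichotomy then disappears. Bayesian and group-oblivious decision makers both overrepresent the high-variance groups (Theorem~\ref{th:disc}), and \emph{both strictly gain from demographic parity} (Theorem~\ref{th:main}). With two groups, Bayesian decision makers also gain from the four-fifths rule whenever it binds. The condition covers small noise with as few as two competitors, and any given noise levels with enough competitors. The exponent $1/6$ is exact, and we compute the leading constant of the critical noise level (Theorem~\ref{th:sharp}).

We also measure the effect. For small noise, two Bayesian competitors still suffer $4/9$ of the loss of group-oblivious ones, and this share tends to $1/9$ as $N$ grows. Parity leaves a vanishing share, although it uses neither the variances nor the quality distribution (Corollary~\ref{cor:small}). For fixed noise, the equilibrium loses order $1/\log N$ while parity loses $O(1/\log^2N)$ (Corollary~\ref{cor:large}). These losses are relative to the best common thresholds. When one group's estimates are uninformative, competition can destroy almost the entire value of the other group's estimates, and parity prevents this (Theorem~\ref{th:lottery}).

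\paragraph{Organization of the paper}
Section~\ref{sec:model} defines the game and solves for its equilibrium. Section~\ref{sec:general} contains the general results, Section~\ref{sec:cases} treats three special cases, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\paragraph{Related work}
Earlier arguments that quotas improve selection rely mostly on errors or on incentives. Errors are implicit bias in \cite{kr18,celis} and neglected variance in \cite{eggl20,eggl22}. Incentives enter when candidates invest in their quality \cite{ls83,coate}; see \cite{fangmoro} for a survey. In particular, Emelianov, Gast and Loiseau \cite{egl22} show that parity can sometimes help a single Bayesian decision maker facing strategic candidates. In our model qualities are fixed and beliefs are correct.

The closest work on markets is by Peng and Garg \cite{pg23,pg24} and by Castera, Loiseau and Pradelski \cite{clp}. From Peng and Garg we take the symmetric market with independent noise, and the observation that being matched depends on the maximum of the noises, which concentrates when the noise has light tails. Castera et al.\ show that a group whose scores are less correlated across colleges is matched more often. In these papers the colleges' rankings are given. We let decision makers choose how to compare groups. We show that the advantage of the noisy group survives this optimization, and that removing it benefits all of them.

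That the acceptance of an offer is bad news is the acceptance curse of Chade \cite{chade}. Games of simultaneous offers or interviews are studied by Che and Koh \cite{chekoh} and, with a shared score, by Baek, Bastani and Chen \cite{bbc}. Our externality is of the common-pool type \cite{hsgordon}, and the harmonic weights in \eqref{eq:kernel} are those of Rosenthal's potential \cite{rosenthal}. To our knowledge, these works contain no analogue of Theorems~\ref{th:main} and~\ref{th:sharp}.

\section{Model and selection algorithms}\label{sec:model}

\subsection{The model of competitive selection with differential variance}

We work in the large-population regime of \cite{eggl22}, with a unit mass of candidates. They form finitely many groups $G$, of shares $p_G>0$ and noise levels $\sigma_G>0$. A candidate's quality $W$ has a group-independent density $f$. Decision maker $j\in\{1,\dots,N\}$ observes the candidate's group and the private estimate
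\[
\widehat W^j=W+\sigma_G\,\varepsilon_j,
\]
where the $\varepsilon_j$ are standard normal, independent of each other and of $W$.\footnote{An additive group bias known to the decision makers would only shift their thresholds. It would affect none of our results on Bayesian selection or on demographic parity.} We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

Offers are simultaneous. A candidate with at least one offer accepts one of them uniformly at random. Each decision maker must hire a mass $\alpha/N$, where $\alpha\in(0,1)$ is the total budget. Its utility is the average quality of its hires.

Let $q$ satisfy $\Pb(W>q)=\alpha$. Throughout the paper we assume that
\begin{center}
\emph{$f$ is bounded, $\E W^2<\infty$, and $f$ is positive and $C^1$ near $q$.}
\end{center}
The normal, uniform, Beta and Pareto distributions used in \cite{eggl22} satisfy this at every budget.

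\subsection{Selection algorithms}

\paragraph{Group-oblivious selection}
All decision makers apply one threshold to all estimates, chosen so that the budget is filled.

\paragraph{Bayesian equilibrium}
A strategy gives the probability of an offer as a measurable function of the group and the estimate. We identify strategies that agree almost everywhere. In an equilibrium, each decision maker hires a mass $\alpha/N$ and, given the strategies of the others, has the largest utility among all strategies that do so. For $N=1$ this is the Bayesian-optimal algorithm of \cite{eggl22}.

\subsection{The $\gamma$-rule fairness mechanism}

Let $y_{jG}$ be the fraction of group $G$ that $j$ \emph{hires}. For $\gamma\in(0,1]$, the $\gamma$-rule requires $y_{jG}\ge\gamma y_{jG'}$ for all $j,G,G'$. The case $\gamma=1$ is demographic parity, and $\gamma=4/5$ is the four-fifths rule. A $\gamma$-fair equilibrium is defined as above, with this constraint added to each decision maker's problem. We consider parity for any number of groups and $\gamma<1$ for two groups.

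\subsection{Simplification of the selection game}

Let $Z_i$ be the maximum of $i$ independent standard normal variables. Its density is $g_i=i\phi\Phi^{i-1}$, and we denote its mean by $\mu_i$. If everybody applies the threshold $\theta$ to a group with noise level $\sigma$, a member of the group is hired exactly when $W+\sigma Z_N>\theta$. For $x\in(0,1)$, define $\theta_\sigma(x)$ and $V_\sigma(x)$ by
\[
\Pb\big(W+\sigma Z_N>\theta_\sigma(x)\big)=x,\qquad
V_\sigma(x)=\E\big[W\,\mathbf 1\{W+\sigma Z_N>\theta_\sigma(x)\}\big].
\]
Common thresholds are thus described by hiring rates $x=(x_G)$ with $\sum_Gp_Gx_G=\alpha$. They give every decision maker the utility
\[
\U(x)=\frac1\alpha\sum_Gp_GV_{\sigma_G}(x_G).
\]

Two marginal values matter. With $z=(\theta_\sigma(x)-w)/\sigma$, put
\[
S_\sigma(x)=\frac{\int wf(w)g_N(z)\,dw}{\int f(w)g_N(z)\,dw},\qquad
M_\sigma(x)=\frac{\int wf(w)k_N(z)\,dw}{\int f(w)k_N(z)\,dw},
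\]
where $H_N=\sum_{i\le N}1/i$ and $k_N$ is the probability density
\begin{equation}\label{eq:kernel}
k_N=\frac1{H_N}\,\phi\,\frac{1-\Phi^N}{1-\Phi}=\frac1{H_N}\sum_{i=1}^N\frac{g_i}{i}.
\end{equation}
The \emph{social} marginal value $S_\sigma=V_\sigma'$ is the expected quality of the last candidate hired by the market. The \emph{private} marginal value $M_\sigma$ is the expected quality of a candidate who is at one decision maker's threshold and accepts its offer. They coincide when $N=1$.

\begin{lemma}\label{lem:eq}
The functions $S_\sigma$ and $M_\sigma$ are strictly decreasing, so $\U$ is strictly concave. With or without the fairness constraint there is exactly one equilibrium, and in it all decision makers use the same thresholds. Its rates are as follows.
\begin{enumerate}[(i)]
\item Without the constraint, they are the unique feasible rates $\xeq$ for which $M_{\sigma_G}(\xeq_G)$ does not depend on $G$.
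\item Under demographic parity, they all equal $\alpha$.
\item Under the $\gamma$-rule with two groups $A,B$, the rate of $A$ is the point nearest to $\xeq_A$ in the interval $[\alpha/(p_A+p_B/\gamma),\ \alpha/(p_A+\gamma p_B)]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof Sketch]
Best responses are thresholds. Of two decision makers, the one with the lower threshold in a group hires more from it and has a lower marginal value there. This rules out asymmetric equilibria. With common thresholds, an offer is accepted with probability $(1-\Phi(z)^N)/(N(1-\Phi(z)))$, which gives \eqref{eq:kernel}. The full proof is in Appendix~\ref{app:eq}.
\end{proof}

\subsection{Summary of main notation}

We write $\Uobl$, $\Ueq$, $\Ugam$ and $\Udp$ for the utilities of group-oblivious selection, the equilibrium, the $\gamma$-fair equilibrium and demographic parity. Our benchmark is $\Uco=\sup_x\U(x)$, the best utility from coordinating on common thresholds. The symbols $\E_p$ and $\Var_p$ denote the mean and the variance over groups, with weights $p_G$. The letters $c$ and $K$ denote positive constants that depend only on $f$ and $\alpha$ and may change from line to line. From now on $N\ge2$. Table~\ref{tab} defines the remaining notation.

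\begin{table}[ht]
\centering
\caption{Summary of notation.}\label{tab}
\begin{tabular}{ll}
\toprule
$\bar w$, $\nu$ & $\E[W\mid W>q]$ and $\Var(W\mid W>q)$\\
$b$ & $\sqrt{2\log N}$, which exceeds $1$\\
$s_N^2$ & variance of $Z_N$\\
$\kappa_N$ & $\mu_N-H_N^{-1}\sum_{i\le N}\mu_i/i$, the mean of $g_N$ minus that of $k_N$\\
$\psi(\sigma)$ & $b\sigma/(1+b\sigma)$\\
$\smax$, $\epsilon$ & $\max_G\sigma_G$ and $\smax/b^3+\smax^3/b$\\
\bottomrule
\end{tabular}
\end{table}

\section{Analysis of the general model}\label{sec:general}

Our results rest on one comparison: at a fixed hiring rate, moderate noise raises the private marginal value much faster than it changes the social one. The next lemma makes this precise, uniformly in $N$. Derivatives are taken in the variables $(\sigma,x)$, and the proof is in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:est}
There is $\delta>0$, depending only on $f$ and $\alpha$, such that for all $N\ge2$, $|x-\alpha|\le\delta$ and $0<\sigma\le\delta b$, and for both $J=M$ and $J=\theta$,
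\[
\partial_xS\le-c,\qquad |\partial_\sigma S|\le\frac{K\sigma}{b^2},\qquad
|\partial_xJ|\le K,\qquad \partial_\sigma J\ge c\,\psi'(\sigma)-\frac{K\sigma}{b^2}.
\]
\end{lemma}

Theorems~\ref{th:disc} and~\ref{th:main} hold under the condition
\begin{equation}\label{eq:cond}
\text{the $\sigma_G$ are not all equal, and}\quad \smax\le c_0\,(2\log N)^{1/6},
\end{equation}
where $c_0>0$ is a sufficiently small constant that depends only on $f$ and $\alpha$. The number of groups and their sizes are arbitrary, and their noise levels may be arbitrarily close.

\subsection{Discrimination of baseline selection algorithms}

We first show that the two baselines discriminate in the same direction, whatever the budget.

\begin{theorem}\label{th:disc}
Assume \eqref{eq:cond} and let $\mathrm{alg}\in\{\mathrm{eq},\mathrm{obl}\}$. There is a level $\so$, strictly between the smallest and the largest $\sigma_G$, such that $\xalg_G-\alpha$ has the sign of $\sigma_G-\so$ for every $G$. Moreover,
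\begin{equation}\label{eq:disp}
|\xalg_G-\alpha|\ge c\,|\psi(\sigma_G)-\psi(\so)|.
\end{equation}
\end{theorem}

\begin{proof}
Take $J=M$ for the equilibrium and $J=\theta$ for group-oblivious selection. In both cases $J_\sigma$ is strictly decreasing, and $J_{\sigma_G}(\xalg_G)$ has a common value $\lambda$.

Condition \eqref{eq:cond} gives $\smax/b\le c_0$ and $\epsilon\le c_0+c_0^3$. Since $\psi'(\sigma)=b/(1+b\sigma)^2$, we have $\sigma/b^2\le2\epsilon\,\psi'(\sigma)$ for $\sigma\le\smax$. For small $c_0$, Lemma~\ref{lem:est} therefore gives
\begin{equation}\label{eq:compare}
\partial_\sigma J_\sigma(\alpha)\ge c\,\psi'(\sigma),\qquad
|\partial_\sigma S_\sigma(\alpha)|\le K\epsilon\,\psi'(\sigma)\qquad(0<\sigma\le\smax).
\end{equation}
In particular $J_\sigma(\alpha)$ is strictly increasing in $\sigma$. The rates average to $\alpha$, so $\lambda$ lies strictly between the extreme values of $J_{\sigma_G}(\alpha)$. Hence $\lambda=J_{\so}(\alpha)$ for an intermediate level $\so$, and the claim on signs follows.

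If $|\xalg_G-\alpha|\le\delta$, then
\[
K|\xalg_G-\alpha|\ge|J_{\sigma_G}(\alpha)-J_{\so}(\alpha)|\ge c\,|\psi(\sigma_G)-\psi(\so)|.
\]
Otherwise \eqref{eq:disp} holds with $c=\delta$, because $0<\psi<1$.
\end{proof}

For normal quality and $\alpha<1/2$, a single Bayesian decision maker underrepresents the high-variance group at all noise levels \cite[Corollary~1]{eggl22}. For small noise, one competitor is enough to reverse this.

\subsection{The $\gamma$-rule mechanism increases the utility of Bayesian decision makers}

We now come to the main result.

\begin{theorem}\label{th:main}
Assume \eqref{eq:cond} and let $\mathrm{alg}\in\{\mathrm{eq},\mathrm{obl}\}$.
\begin{enumerate}[(i)]
\item Demographic parity strictly increases the utility of every decision maker:
\[
\Udp-\Ualg\ \ge\ c\,\Var_p\!\left(\frac1{1+\sigma_G\sqrt{2\log N}}\right)\ >\ 0.
\]
\item The further gain from coordination satisfies $\Uco-\Udp\le K\epsilon^2\,(\Udp-\Ualg)$.
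\item With two groups, $\Ugam\ge\Ueq$ for every $\gamma$. The inequality is strict whenever the unconstrained equilibrium violates the $\gamma$-rule.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B_\sigma(d)=V_\sigma(\alpha)+S_\sigma(\alpha)d-V_\sigma(\alpha+d)$. This function is convex, and $B_\sigma(0)=B_\sigma'(0)=0$. If $\sigma\le\delta b$, Lemma~\ref{lem:est} gives $B_\sigma''\ge c$ on $[-\delta,\delta]$. Since $|d|\le1$, it follows that
\begin{equation}\label{eq:B}
B_\sigma(d)\ge c\,d^2\qquad\text{whenever }\alpha+d\in(0,1).
\end{equation}
For feasible rates $x$, put $d_G=x_G-\alpha$. As $\sum_Gp_Gd_G=0$, for any level $\so$ we have
\begin{equation}\label{eq:decomp}
\alpha\big(\Udp-\U(x)\big)=\sum_Gp_G\Delta_G,\qquad
\Delta_G=B_{\sigma_G}(d_G)-\big(S_{\sigma_G}(\alpha)-S_{\so}(\alpha)\big)d_G.
\end{equation}

(i) Take $x=\xalg$ and the level $\so$ of Theorem~\ref{th:disc}. By \eqref{eq:compare} and \eqref{eq:disp},
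\begin{equation}\label{eq:Ssmall}
|S_{\sigma_G}(\alpha)-S_{\so}(\alpha)|\le K\epsilon\,|\psi(\sigma_G)-\psi(\so)|\le K\epsilon\,|\xalg_G-\alpha|.
\end{equation}
Thus $\Delta_G\ge(c-K\epsilon)d_G^2$. For small $c_0$ we obtain
\begin{equation}\label{eq:gain}
\Udp-\Ualg\ge c\sum_Gp_G(\xalg_G-\alpha)^2\ge c\sum_Gp_G\big(\psi(\sigma_G)-\psi(\so)\big)^2.
\end{equation}
The last sum is at least $\Var_p\psi(\sigma_G)$, which is the variance in the statement.

(ii) For arbitrary feasible $x$, \eqref{eq:B} gives $-\Delta_G\le K(S_{\sigma_G}(\alpha)-S_{\so}(\alpha))^2$. Sum over $G$, then apply \eqref{eq:Ssmall} and the first inequality of \eqref{eq:gain}.

(iii) The interval in Lemma~\ref{lem:eq}(iii) contains $\alpha$. Hence the $\gamma$-fair rates are $(1-t)\xeq_G+t\alpha$ for some $t\in[0,1]$, with $t>0$ if $\xeq$ violates the rule. By concavity, $\Ugam\ge(1-t)\Ueq+t\,\Udp$.
\end{proof}

The decision makers face a prisoner's dilemma. One who adopted parity alone would lose, since it would abandon its unique best response. When the rule is imposed on all, all gain.

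\subsection{The exact range of noise for which parity always helps}

Define the \emph{critical noise level} $\sigma^*_N$ as the supremum of those $\bar\sigma$ such that $\Udp>\Ueq$ for every family of groups whose noise levels lie in $(0,\bar\sigma]$ and are not all equal. For a single decision maker there is no such $\bar\sigma$. Theorem~\ref{th:main} gives $\sigma_N^*\ge c_0(2\log N)^{1/6}$ for all $N\ge2$, and this order is exact.

\begin{theorem}\label{th:sharp}
As $N\to\infty$,
\[
\sigma_N^*\sim t^*\,(2\log N)^{1/6},\qquad
t^*=\left(\frac{6\,\alpha\,\nu}{\pi^2\big(f(q)+2(\bar w-q)\max\{f'(q),0\}\big)}\right)^{1/3}.
\]
If $f'(q)\ne0$ and $T>t^*$, then for all large $N$ there are two groups with noise levels below $T(2\log N)^{1/6}$ for which $\Udp<\Ueq$.
\end{theorem}

The proof uses the following refinement of Lemma~\ref{lem:est}, also proved in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:asy}
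Along any sequence of triples $(N,\sigma,x)$ with $x\to\alpha$ and $\sigma/b\to0$:
\begin{enumerate}[(a)]
\item $\partial_xS\to-1/f(q)$ and $\partial_\sigma S=\big(f'(q)/f(q)+o(1)\big)\sigma s_N^2$.
\item If $\sigma b\to0$, then $\partial_xM$ and $\partial_x\theta$ tend to $-1/f(q)$, $\partial_\sigma M\sim\kappa_N$ and $\partial_\sigma\theta\sim\mu_N$.
\item If $\sigma b\to\infty$, then $\partial_xM\to-(\bar w-q)/\alpha$ and
\[
\partial_\sigma M=\frac{\nu+o(1)}{\sigma^2b}-\Big(\frac{f(q)}\alpha+o(1)\Big)\sigma s_N^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof Sketch of Theorem~\ref{th:sharp}]
The two terms in (c) are opposing effects of noise. It places more excellent candidates at a decision maker's threshold, and it lowers the quality of the pool that the market hires. Since $s_N^2\sim\pi^2/(6b^2)$, they balance when $\sigma^3$ is of order $b$. At that scale, Lemma~\ref{lem:asy} determines the sign of each term of \eqref{eq:decomp}. The full proof is in Appendix~\ref{app:sharp}.
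\end{proof}

\section{Notable special cases of the general model}\label{sec:cases}

We now compute the size of the effect. Consider a sequence of markets in regime (b) or (c) of Lemma~\ref{lem:asy}, and let $-a<0$ be the limit of $\partial_xJ$ given there. Suppose that $J_\sigma(\alpha+d)=J_{\so}(\alpha)$ and that $y=J_\sigma(\alpha)-J_{\so}(\alpha)\to0$. On the interval $|x-\alpha|\le2|y|/a$, the derivatives $\partial_xJ$ and $\partial_xS$ converge uniformly. By monotonicity this interval eventually contains $\alpha+d$, and so
\begin{equation}\label{eq:local}
d=(1+o(1))\,\frac{J_\sigma(\alpha)-J_{\so}(\alpha)}a,\qquad
B_\sigma(d)=(1+o(1))\,\frac{d^2}{2f(q)}.
\end{equation}

\subsection{Precise estimates and any number of decision makers}

\begin{corollary}\label{cor:small}
Fix $N\ge2$ and the group shares. Let $\sigma_G=t\sigma_G^0$, where the $\sigma^0_G$ are fixed and not all equal. As $t\to0$,
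\[
\xeq_G-\alpha=f(q)\,\kappa_N\,(\sigma_G-\E_p\sigma_G)+o(t),\qquad
\Udp-\Ueq\sim\frac{f(q)}{2\alpha}\,\kappa_N^2\Var_p\sigma_G.
\]
The same holds for group-oblivious selection with $\mu_N$ in place of $\kappa_N$. Moreover, $\Uco-\Udp=O(t^4)$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:asy}(b) and \eqref{eq:local} give $d_G=f(q)\kappa_N(\sigma_G-\so)+o(t)$. Since $\E_pd_G=0$, we have $\so=\E_p\sigma_G+o(t)$. The differences of $S$ in \eqref{eq:decomp} are $O(t^2)$, so $\Delta_G=d_G^2/(2f(q))+o(t^2)$. The argument for $J=\theta$ is identical. The last claim is Theorem~\ref{th:main}(ii), with $\epsilon=O(t)$.
\end{proof}

Thus $(\Uco-\Ueq)/(\Uco-\Uobl)\to(\kappa_N/\mu_N)^2$. This equals $4/9$ for $N=2$ and tends to $1/9$ as $N\to\infty$, by \eqref{eq:max} below. Complete knowledge of the model, used optimally by each competitor, removes only part of the loss due to ignoring the variances. Parity removes asymptotically all of it.

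The rule must be placed on hires. Suppose instead that common thresholds $\theta_G$ equalize the groups' \emph{offer} rates. Offer and hiring rates both equal $\Pb(W>\theta_G)+O(t)$, so $\theta_G\to q$. As the noise is centered, the offer rate is then $\Pb(W>\theta_G)+O(t^2)$, and the thresholds agree up to $O(t^2)$. To leading order this is group-oblivious selection, which is worse than having no rule.

\subsection{Arbitrary noise levels and many decision makers}

\begin{corollary}\label{cor:large}
Fix any groups whose noise levels are not all equal. As $N\to\infty$,
\[
\Udp-\Ueq\sim\frac{\alpha\,\nu^2\Var_p(1/\sigma_G)}{4f(q)(\bar w-q)^2}\cdot\frac1{\log N},
\qquad \Uco-\Udp=O\Big(\frac1{\log^2N}\Big).
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:asy}(c) and \eqref{eq:local} give
\[
b\,d_G=\frac{\alpha\nu}{\bar w-q}\Big(\frac1{\so}-\frac1{\sigma_G}\Big)+o(1),
\]
so $1/\so\to\E_p(1/\sigma_G)$. The differences of $S$ are $O(b^{-2})$, and we conclude as before from \eqref{eq:decomp} and Theorem~\ref{th:main}(ii), with $\epsilon=O(1/b)$.
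\end{proof}

The gain need not vanish if one group is evaluated precisely. For two groups with $\sigma_A$ fixed and $\sigma_B\le1/b$, Theorem~\ref{th:main}(i) bounds it below by $c\,p_Ap_B$ for all large $N$.

\subsection{One group with uninformative estimates}

Above the critical level parity does not always help, but it can still help a great deal. Note that hiring by lottery has utility $\E W<\bar w$.

\begin{theorem}\label{th:lottery}
Consider two groups with $p_B\le\alpha$, and fix $\sigma_B$ and $\eta>0$. If $N$ is large enough, and $\sigma_A$ is large enough given $N$, then
\[
\xeq_B\ge1-\eta,\qquad \Ueq\le\E W+\eta,\qquad \Udp\ge\E W+p_B(\bar w-\E W)-\eta.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
For large $N$, the private marginal value in $B$ approaches the \emph{average} quality of the hired $B$-candidates. This exceeds $\E W$, the value of an $A$-candidate, until nearly all of $B$ is hired. By then the estimates screen out almost nobody in $B$. The full proof is in Appendix~\ref{app:lottery}.
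\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a single decision maker, whether fairness costs utility under differential variance depends on whether that decision maker is Bayesian. We have shown that among identical competitors it does not, as long as the noise stays below a level of order $(\log N)^{1/6}$. Both kinds of decision makers then hire too many high-variance candidates, and all of them gain from demographic parity. An efficiency case for quotas therefore needs neither biased evaluators nor responsive candidates. It also follows that the price of fairness measured at one firm, with its rivals held fixed, can have the wrong sign as a guide to regulation.

The results have limits. We did not make $c_0$ explicit, and the critical level grows very slowly with $N$. We assumed a common quality distribution, independent normal noise, no wages, and decision makers who are equally large and equally attractive. Markets in which candidates agree on a ranking of the decision makers are not covered, and they are the natural next case.

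\appendix
\section{Omitted proofs}

We use three groups of classical facts.

\emph{The normal hazard rate.} Let $h=\phi/(1-\Phi)$ and $\zeta(z)=h(z)-z$, so that $h'=h\zeta$. Then $0<h'<1$ and $h''>0$ \cite{sampford}, and $z\zeta(z)<1$ for $z>0$ \cite{rdgordon}. Consequently $\zeta$ is positive and strictly decreasing, $z<h(z)\le1+\max\{z,0\}$, and $h'(z)\to1$ as $z\to\infty$. Since $h''=h(\zeta^2+h'-1)$, we also have $1-h'<\zeta^2$.

\emph{Normal maxima.} For suitable $a_N\sim b$, the variable $b(Z_N-a_N)$ converges to the Gumbel law, with all its moments \cite{pickands}. Therefore, as $N\to\infty$,
\begin{equation}\label{eq:max}
\mu_N\sim b,\qquad s_N^2\sim\frac{\pi^2}{6b^2},\qquad \E|Z_N-\mu_N|^3=O(b^{-3}),\qquad \kappa_N\sim\frac b3.
\end{equation}
The last relation follows from the first, because $\sum_{i\le N}\sqrt{2\log i}/i\sim\frac23b\log N$. Since $\mu_i$ is strictly increasing, $\kappa_N>0$ for $N\ge2$. So $\mu_N/b$, $\kappa_N/b$ and $bs_N$ lie between positive absolute constants for all $N\ge2$.

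\emph{Log-concave densities.} A log-concave density with standard deviation $s$ is at most $1/s$ \cite[Lemma~5.5]{lv}, its mode is within $\sqrt3\,s$ of its mean \cite{jr}, and its tail function is log-concave.

\subsection{Proof of Lemma~\ref{lem:eq}}\label{app:eq}

We repeatedly use that reweighting a density by a strictly increasing function strictly increases its mean.

\paragraph{Monotonicity and range}
The density $g_N$ is strictly log-concave. So is $k_N=h\cdot(1-\Phi^N)/H_N$, because $(\log h)'=\zeta$ is strictly decreasing and $1-\Phi^N$ is the tail of $g_N$. For a strictly log-concave $\rho$ and $\theta'>\theta$, the ratio $\rho((\theta'-w)/\sigma)/\rho((\theta-w)/\sigma)$ is strictly increasing in $w$. Hence $S$ and $M$ strictly increase with the threshold, and strictly decrease with $x$.

Let $(w_-,w_+)$ be the interior of the convex hull of the support of $W$. The density proportional to $f(w)\phi((\theta-w)/\sigma)$ is the tilt of a fixed measure by $e^{\theta w/\sigma^2}$. Under it, $\E\max\{t-W,0\}\to0$ as $\theta\to\infty$, for every $t<w_+$. Reweighting by a function with values in $[1/N,1]$ multiplies this expectation by at most $N$. So the reweighted mean tends to $w_+$, uniformly over such functions. Likewise it tends to $w_-$ as $\theta\to-\infty$. As $H_Nk_N/(N\phi)$ takes values in $[1/N,1]$, each $M_\sigma$ is a continuous decreasing bijection from $(0,1)$ onto $(w_-,w_+)$.

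\paragraph{Best responses}
Fix the strategies of everyone but $j$. Let $a_{jG}(w)\in[1/N,1]$ be the probability that a $G$-candidate of quality $w$ accepts an offer from $j$. Given the group and the quality, acceptance is independent of $\widehat W^j$. Hence a candidate with estimate $\theta$ who accepts has expected quality $m_{jG}(\theta)$, the mean of the density proportional to
\[
f(w)\,a_{jG}(w)\,\phi\big((\theta-w)/\sigma_G\big).
\]
By the above, $m_{jG}$ is a continuous increasing bijection onto $(w_-,w_+)$.

So the unique best way to hire a given fraction $y_{jG}$ is a threshold. The total quality so obtained is strictly concave in $y_{jG}$, on an interval containing $[0,1/N]$. Its derivative is $m_{jG}$ at the threshold, and runs from $w_+$ down to $w_-$ in every group. Since $0<\alpha/N<1/N$, the unconstrained best response has finite thresholds and is characterized by equal marginal values. Under parity all fractions are $\alpha/N$. Under the $\gamma$-rule with two groups, the best response lies on the segment between these two solutions. Thresholds are thus finite in every equilibrium.

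\paragraph{Comparing two decision makers}
Consider a threshold profile, fix a group and drop it from the notation. Suppose that $\theta_1<\theta_2$. We claim that
\begin{equation}\label{eq:two}
y_1>y_2\qquad\text{and}\qquad m_1(\theta_1)<m_2(\theta_2).
\end{equation}
Let $z_j=(\theta_j-w)/\sigma$, $\pi_j=1-\Phi(z_j)$ and $Q(t,w)=\prod_{j\ge3}(1-t\pi_j)$. Put
\[
\bar Q(w)=\int_0^1Q(t,w)\,dt,\qquad \bar t(w)=\frac1{\bar Q(w)}\int_0^1t\,Q(t,w)\,dt.
\]
A candidate with $n$ other offers accepts with probability $1/(n+1)=\int_0^1(1-t)^n\,dt$. Taking expectations gives $a_1=\bar Q(1-\bar t\pi_2)$ and $a_2=\bar Q(1-\bar t\pi_1)$. Therefore $y_1-y_2=\int f\bar Q\,(\pi_1-\pi_2)\,dw>0$.

Since $Q$ is nonincreasing in $t$, we have $\bar t\le1/2$. For $w<w'$, the ratio $Q(t,w')/Q(t,w)$ is nonincreasing in $t$, so $\bar t$ is nonincreasing in $w$. Thus $\beta(w)=1/\bar t(w)-1$ is nondecreasing and at least $1$. The ratio of the densities that define $m_2(\theta_2)$ and $m_1(\theta_1)$ is proportional to
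\[
\frac{\phi(z_2)\,(\beta+\Phi(z_1))}{\phi(z_1)\,(\beta+\Phi(z_2))}
=\exp\left(-\int_{z_1}^{z_2}\Big[z+\frac{\phi(z)}{\beta+\Phi(z)}\Big]dz\right).
\]
The bracket decreases with $\beta$. Its derivative in $z$ is at least $1-|z|\phi(z)-\phi(z)^2>0$. When $w$ increases, the interval $[z_1,z_2]$ is translated to the left and $\beta$ does not decrease. So the ratio is strictly increasing in $w$, which proves \eqref{eq:two}.

\paragraph{Existence and uniqueness}
In an equilibrium, the vectors $(y_{1G})$ and $(y_{2G})$ satisfy the same linear constraints. Since thresholds are finite, each of the two decision makers can move slightly toward the other's vector. Adding their first-order conditions gives
\[
\sum_Gp_G\big(m_{1G}(\theta_{1G})-m_{2G}(\theta_{2G})\big)(y_{1G}-y_{2G})\ge0.
\]
By \eqref{eq:two}, a term is negative if $\theta_{1G}\ne\theta_{2G}$. It is zero otherwise. So all decision makers use the same thresholds.

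With common thresholds, $y_{jG}=x_G/N$ and $a_{jG}(w)=(1-\Phi(z)^N)/(N(1-\Phi(z)))$. The marginal values are then $M_{\sigma_G}(x_G)$. Such a profile is an unconstrained equilibrium if and only if it fills the budget and these values coincide. The equation $\sum_Gp_GM_{\sigma_G}^{-1}(\lambda)=\alpha$ has exactly one solution, which proves (i). Part (ii) is immediate. For (iii), the $\gamma$-rule confines $x_A$ to the stated interval, and $M_{\sigma_A}(x_A)-M_{\sigma_B}(x_B)$ strictly decreases with $x_A$ along the budget constraint. So the first-order condition holds exactly at the point of the interval nearest to $\xeq_A$. \qed

\subsection{Proof of Lemmas~\ref{lem:est} and~\ref{lem:asy}}\label{app:est}

Implied constants in this proof depend only on $f$ and $\alpha$. Put
\[
\tau=\sigma/b,\qquad r=\sigma b,\qquad X=\mu_N-Z_N,\qquad e=\theta_\sigma(x)-\sigma\mu_N,\qquad u=(w-e)/\sigma.
\]
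The variable $X$ is centered, with density $g(u)=g_N(\mu_N-u)$ and distribution function $\Gamma(u)=1-\Phi(\mu_N-u)^N$. Set $\ell(u)=h(\mu_N-u)/b$ and
\[
k(u)=k_N(\mu_N-u)=\frac b{H_N}\,\ell(u)\,\Gamma(u).
\]
The density $k$ has mean $\kappa_N$. The values $S$ and $M$ are the means of $w$ under the weights $f(w)g(u)$ and $f(w)k(u)$. They are smooth in $(\sigma,e)$, because the kernels and their derivatives have Gaussian decay. We write $D_\sigma$ and $D_e$ for partial derivatives in the variables $(\sigma,e)$, and keep $\partial_\sigma$ and $\partial_x$ for the variables $(\sigma,x)$.

For $u<0$ we have $|u|\Gamma(u)\le\E|X|\le K$. With the bounds on $h$, this gives
\begin{equation}\label{eq:ell}
\ell(0)\le K,\qquad |\ell'|\le1/b,\qquad \ell\,\Gamma\le K.
\end{equation}

Choose $\delta_0>0$ such that $f$ is $C^1$ and at least $f(q)/2$ on $[q-2\delta_0,q+2\delta_0]$. Since $x=\Pb(W>e+\sigma X)=\Pb(W>e)+O(\tau)$, we have $|e-q|\le\delta_0$ if $\delta$ is small. Also, $e\to q$ along the sequences of Lemma~\ref{lem:asy}. As $f$ is bounded,
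\begin{equation}\label{eq:lip}
|f(e+y)-f(e)|\le K|y|\qquad\text{for all }y\in\mathbb R.
\end{equation}

\paragraph{Step 1: narrow kernels}
Let $(\rho,L)$ be either $(g,1/b)$ or $(k,b)$, and let $\bar\rho$ be the mean of $\rho$. In both cases $\rho$ is log-concave, $\int|u|^3\rho\le KL^3$ and $\sup\rho\le K/L$. For $g$, this follows from \eqref{eq:max} and log-concavity. For $k$, the moment bound follows from the mixture formula \eqref{eq:kernel}, and the bound on the supremum from \eqref{eq:ell} and $H_N\ge b^2/2$. The mode $u_0$ of $\rho$ is therefore $O(L)$. Integrating by parts on each side of it,
\begin{equation}\label{eq:parts}
\int|u|^j|\rho'|\le2|u_0|^j\rho(u_0)+j\int|u|^{j-1}\rho\le KL^{j-1}\qquad(j=1,\dots,4).
\end{equation}
For $i=0,1$, let $A_i=\int u^if(e+\sigma u)\rho(u)\,du$. Write $A_i$ as an integral in $w$, differentiate the kernel, and use that a derivative integrates to zero. This gives
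\begin{align*}
D_eA_i&=-\int\frac{f(e+\sigma u)-f(e)}\sigma\,(u^i\rho)'\,du=O(L^i),\\
D_\sigma A_i&=-\int\frac{f(e+\sigma u)-f(e)}\sigma\,(u^{i+1}\rho)'\,du=O(L^{i+1}),
\end{align*}
by \eqref{eq:lip} and \eqref{eq:parts}. Also $A_0=f(e)+O(\sigma L)$ and $A_1=f(e)\bar\rho+O(\sigma L^2)$. The mean of $w$ under the weight $f(w)\rho(u)$ is $e+\sigma R$, where $R=A_1/A_0$. If $\sigma L$ is below a small constant, then
\begin{equation}\label{eq:R}
R=\bar\rho+O(\sigma L^2),\qquad D_eR=O(L),\qquad D_\sigma R=O(L^2).
\end{equation}

\paragraph{Step 2: the threshold and the social value}
Take $\rho=g$, so that $\bar\rho=0$ and $\sigma L=\tau$. We have $D_ex=-A_0$ and $D_\sigma x=-A_1$. Writing $\dot e=\partial_\sigma e$, the implicit function theorem gives
\begin{equation}\label{eq:e}
\partial_xe=-\frac{1+O(\tau)}{f(e)},\qquad \dot e=-R=O\Big(\frac\sigma{b^2}\Big),\qquad \E\big[(X+\dot e)f(e+\sigma X)\big]=0.
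\end{equation}
Since $\theta=e+\sigma\mu_N$ and $\mu_N\ge cb\ge c\,\psi'(\sigma)$, all claims on $\theta$ follow. From $S=e+\sigma R$ and \eqref{eq:R},
\[
\partial_xS=-\frac{1+O(\tau)}{f(e)},\qquad
\partial_\sigma S=\sigma(D_\sigma R+\dot e\,D_eR)=\sigma\Big(\frac{D_\sigma A_1}{A_0}+O\Big(\frac\tau{b^2}\Big)\Big)=O\Big(\frac\sigma{b^2}\Big).
\]
This proves the claims on $S$ in Lemma~\ref{lem:est}.

For Lemma~\ref{lem:asy}(a), it remains to evaluate $D_\sigma A_1$. The quotient $(f(e+\sigma u)-f(e))/(\sigma u)$ is bounded, and it tends to $f'(q)$ uniformly on $\sigma|u|\le\sqrt\tau$. Outside this region $1\le b\sqrt\tau\,|u|$. So the integral of $|u(u^2g)'|$ there is at most $b\sqrt\tau\int u^2|(u^2g)'|=O(\sqrt\tau/b^2)$, by \eqref{eq:parts}. Since $-\int u(u^2g)'=s_N^2$, we obtain $D_\sigma A_1=(f'(q)+o(1))s_N^2$, as required.

\paragraph{Step 3: the private value for small $r$}
Take $\rho=k$, so that $\bar\rho=\kappa_N$ and $\sigma L=r$. By \eqref{eq:R} and \eqref{eq:e},
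\[
\partial_xM=-\frac{1+O(r)}{f(e)},\qquad \partial_\sigma M=\kappa_N+O(rb).
\]
Recall that $\kappa_N\ge cb\ge c\,\psi'(\sigma)$. This proves Lemma~\ref{lem:asy}(b). It also proves Lemma~\ref{lem:est} when $r\le r_0$, for a small constant $r_0>0$ that we now fix.

\paragraph{Step 4: the private value for $r\ge r_0$}
Here $b^2=r/\tau\ge r_0/\delta$, so $\mu_N\ge b/2$ if $\delta$ is small. The value $M$ is the mean of the density
\[
\tilde f(w)=\frac{f(w)\ell(u)\Gamma(u)}I,\qquad I=\int f(w)\ell(u)\Gamma(u)\,dw.
\]
Let $\delta_1=\frac14\min\{\delta_0,r_0/4\}$, and suppose that $\delta_1\le w-e\le4\delta_1$. Then $f(w)\ge f(q)/2$. Also $u\le b/4$, so $\ell(u)\ge1/4$. By Chebyshev's inequality, $\Gamma(u)\ge1-K\tau^2\ge1/2$ for small $\delta$. Together with \eqref{eq:ell}, this yields
\begin{equation}\label{eq:post}
c\le I\le K,\qquad |M|\le K,\qquad \tilde f\ge c\ \text{ on }[e+\delta_1,e+4\delta_1].
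\end{equation}

Since $D_eu=-1/\sigma$ and $(\ell\Gamma)'=-h'(\mu_N-u)\Gamma/b+\ell g$, we have
\begin{equation}\label{eq:DeM}
D_eM=\frac1{rI}\int(w-M)\,h'(\mu_N-u)\,\Gamma(u)f(w)\,dw-\frac1I\E\big[(e-M+\sigma X)\,\ell(X)f(e+\sigma X)\big].
\end{equation}
The first term is $O(1/r)$ and the second is $O(1)$. Hence $|\partial_xM|\le K$.

Similarly, $\partial_\sigma u=-(u+\dot e)/\sigma$ gives $\sigma\,\partial_\sigma M=T_1-T_2+O(\tau^2/r)$, where
\begin{align*}
T_1&=\frac1{rI}\int(w-M)(w-e)\,h'(\mu_N-u)\,\Gamma(u)f(w)\,dw,\\
T_2&=\frac\sigma I\E\big[(e-M+\sigma X)\,\ell(X)\,(X+\dot e)f(e+\sigma X)\big].
\end{align*}
The error term is $\sigma\dot e$ times the first term of \eqref{eq:DeM}.

\emph{The term $T_2$.} By the last identity in \eqref{eq:e}, we may subtract the constant $(e-M)\ell(0)$ from the factor $(e-M+\sigma X)\ell(X)$. By \eqref{eq:ell}, what remains is $\sigma X\big(\ell(0)+O(1/r+|X|/b)\big)$. Using \eqref{eq:max}, \eqref{eq:lip} and the bound on $\dot e$,
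\begin{equation}\label{eq:T2}
T_2=\frac{\sigma^2s_N^2}I\Big(\ell(0)f(e)+O\big(\tau+1/r+1/b^2\big)\Big)=O(\tau^2).
\end{equation}

\emph{The term $T_1$.} As $h'=h\zeta$, this term is the covariance under $\tilde f$ of $w$ and $\xi(u)=u\,\zeta(\mu_N-u)$. With $z=\mu_N-u$,
\[
\xi'(u)=\zeta(z)+u\,(1-h'(z)).
\]
If $u<0$, then $|u|<z$ and $|u|(1-h'(z))<z\zeta(z)^2<\zeta(z)$, so $\xi'(u)>0$. If $u\ge0$, then
\[
\xi'(u)\ge\zeta(\mu_N)=\frac{h'(\mu_N)}{h(\mu_N)}\ge\frac{h'(0)}{1+\mu_N}\ge\frac cb.
\]
For independent $w_1,w_2$ of density $\tilde f$, we have $T_1=\frac12\E[(w_2-w_1)(\xi(u_2)-\xi(u_1))]$. The integrand is nonnegative because $\xi$ is increasing. It is at least $c/(\sigma b)$ when $w_1-e\in[\delta_1,2\delta_1]$ and $w_2-e\in[3\delta_1,4\delta_1]$. By \eqref{eq:post}, this event has probability at least $c$. So $T_1\ge c/r$, and
\[
\partial_\sigma M\ge\frac c{\sigma^2b}-\frac{K\sigma}{b^2}\ge c\,\psi'(\sigma)-\frac{K\sigma}{b^2}.
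\]
This completes the proof of Lemma~\ref{lem:est}.

\emph{The limit.} Finally, let $x\to\alpha$, $\tau\to0$ and $r\to\infty$, so that $b\to\infty$. For fixed $w\ne q$, we have $u/b=(w-e)/r\to0$, and $bu=(w-e)/\tau\to\pm\infty$ with the sign of $w-q$. Hence $\ell(u)\to1$, $h'(\mu_N-u)\to1$ and $\Gamma(u)\to\mathbf 1\{w>q\}$. By \eqref{eq:ell}, $\E W^2<\infty$ and dominated convergence,
\[
I\to\alpha,\qquad M\to\bar w,\qquad rT_1\to\frac1\alpha\int_q^\infty(w-\bar w)(w-q)f(w)\,dw=\nu.
\]
Now \eqref{eq:T2} gives $T_2=(f(q)/\alpha+o(1))\sigma^2s_N^2$, and \eqref{eq:DeM} gives $D_eM\to(\bar w-q)f(q)/\alpha$. With \eqref{eq:e}, this proves Lemma~\ref{lem:asy}(c). \qed

\subsection{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

For two levels $\sigma,\so$, define $d$ by $M_\sigma(\alpha+d)=M_{\so}(\alpha)$, and put
\[
\Delta(\sigma,\so)=B_\sigma(d)-\big(S_\sigma(\alpha)-S_{\so}(\alpha)\big)d.
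\]
This vanishes if $\sigma=\so$. In any equilibrium, the common marginal value lies between the extreme values of $M_{\sigma_G}(\alpha)$. By continuity it equals $M_{\so}(\alpha)$ for some $\so\in[\min_G\sigma_G,\smax]$. Then \eqref{eq:decomp} reads
\begin{equation}\label{eq:sum}
\alpha(\Udp-\Ueq)=\sum_Gp_G\,\Delta(\sigma_G,\so).
\end{equation}

Write $\sigma=tb^{1/3}$ and $\so=t^\circ b^{1/3}$. For bounded $t$ we have $\sigma/b\to0$, so Lemma~\ref{lem:est} and \eqref{eq:B} apply when $N$ is large. By Lemma~\ref{lem:asy} and \eqref{eq:max}, uniformly for $t$ in compact subsets of $(0,\infty)$,
\[
b^{4/3}\frac d{dt}M_\sigma(\alpha)\to\omega_1(t):=\frac\nu{t^2}-\frac{\pi^2f(q)}{6\alpha}\,t,\qquad
b^{4/3}\frac d{dt}S_\sigma(\alpha)\to\frac{\pi^2f'(q)}{6f(q)}\,t.
\]
Let
\[
\omega_2(t)=\frac\nu{t^2}-\frac{\pi^2\big(f(q)+2(\bar w-q)f'(q)\big)}{6\alpha}\,t.
\]
For $t,t^\circ$ in such a compact set, \eqref{eq:local} with $a=(\bar w-q)/\alpha$ gives
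\begin{equation}\label{eq:sign}
d=\frac{b^{-4/3}}a\int_{t^\circ}^t\big(\omega_1+o(1)\big),\qquad
\Delta(\sigma,\so)=d\cdot\frac{b^{-4/3}}{2af(q)}\int_{t^\circ}^t\big(\omega_2+o(1)\big),
\end{equation}
with uniform error terms. Both $\omega_1$ and $\omega_2$ are positive on $(0,t^*)$, and $t^*$ is the first point at which one of them vanishes.

\paragraph{Lower bound}
Fix $T<t^*$. By \eqref{eq:sum}, it suffices to show that for large $N$ we have $\Delta>0$ for all distinct $t,t^\circ\in(0,T]$. Otherwise there is a sequence of counterexamples with $N\to\infty$, along which $\min\{t,t^\circ\}\to t_1$ and $\max\{t,t^\circ\}\to t_2$. We show that $\Delta>0$ eventually, in each of three cases.
\begin{itemize}
\item If $t_1>0$, this follows from \eqref{eq:sign}.
\item If $t_2=0$, both levels are eventually below $c_0b^{1/3}$. The proofs of Theorems~\ref{th:disc} and~\ref{th:main} bound $d$ and $\Delta$ separately for each pair $(\sigma,\so)$. They give $d\ne0$ and $\Delta\ge cd^2$.
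\item Suppose that $t_1=0<t_2$. Since $b^{4/3}(1-\psi(\sigma))=1/(t+b^{-4/3})$, we have $b^{4/3}|\psi(\sigma)-\psi(\so)|\to\infty$. Integrating the last bound of Lemma~\ref{lem:est} gives $b^{4/3}|M_\sigma(\alpha)-M_{\so}(\alpha)|\to\infty$. The bound on $\partial_xM$ then gives $b^{4/3}|d|\to\infty$. On the other hand, $|S_\sigma(\alpha)-S_{\so}(\alpha)|\le KT^2b^{-4/3}$. By \eqref{eq:B}, $\Delta\ge|d|\,(c|d|-KT^2b^{-4/3})>0$.
\end{itemize}
Hence $\sigma_N^*\ge Tb^{1/3}$ for large $N$.

\paragraph{Upper bound}
Fix $T>t^*$. If $f'(q)\ne0$, exactly one of $\omega_1,\omega_2$ vanishes at $t^*$, and it changes sign there. So $\omega_1\omega_2<0$ on some interval $[t_B,t_A]\subset(t^*,T)$ with $t_B<t_A$. Take two groups with levels $t_Ab^{1/3}$ and $t_Bb^{1/3}$. By \eqref{eq:sign}, for large $N$ each term of \eqref{eq:sum} with $\sigma_G\ne\so$ is negative. Thus $\Udp<\Ueq$.

If $f'(q)=0$, then $\omega_1$ changes sign at $t^*$. For large $N$, the continuous function $\sigma\mapsto M_\sigma(\alpha)$ is not monotone on $(0,Tb^{1/3}]$, so it takes the same value at two distinct levels. Two groups with these levels are hired at equal rates in equilibrium, and $\Udp=\Ueq$.

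In both cases $\sigma_N^*\le Tb^{1/3}$ for large $N$. \qed

\subsection{Proof of Theorem~\ref{th:lottery}}\label{app:lottery}

First fix $\sigma$ and $x\in(0,1)$, and let $N\to\infty$. In the notation of Appendix~\ref{app:est}, $\Pb(W>e)\to x$. So $e$ is bounded, and each of its limit points $q_x$ satisfies $\Pb(W>q_x)=x$. Along the corresponding subsequence, $\ell(u)\to1$ and $\Gamma(u)\to\mathbf 1\{w>q_x\}$ for $w\ne q_x$. By \eqref{eq:ell} and dominated convergence,
\begin{equation}\label{eq:avg}
M_\sigma(x)\to\E[W\mid W>q_x]>\E W,\qquad V_\sigma(x)\to x\,\E[W\mid W>q_x].
\end{equation}
These limits do not depend on the choice of $q_x$.

Next fix $N$ and $x$, and let $\sigma\to\infty$. Then $\theta_\sigma(x)/\sigma$ tends to a quantile of $Z_N$. Since $k_N$ is bounded, continuous and positive, $M_\sigma(x)\to\E W$. Moreover, the probability of being hired is a function of $W$ with Lipschitz constant $\sup g_N/\sigma$. Its covariance with $W$ therefore satisfies, for all $x$,
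\begin{equation}\label{eq:cov}
|V_\sigma(x)-x\E W|\le\frac{\sup g_N}\sigma\,\Var W.
\end{equation}

Now take $x\in(\alpha,1)$ and $x'=(\alpha-p_Bx)/p_A$. As $p_B\le\alpha$, we have $x'\in(0,\alpha)$. For large $N$, and then large $\sigma_A$, the two limits above give $M_{\sigma_B}(x)>M_{\sigma_A}(x')$. By Lemma~\ref{lem:eq}, this forces $\xeq_B>x$. The Cauchy--Schwarz inequality then gives
\[
|V_{\sigma_B}(\xeq_B)-\xeq_B\E W|\le\sqrt{(1-x)\Var W}.
\]
Choosing $x$ close to $1$ and applying \eqref{eq:cov} to group $A$ proves the first two claims. The third follows from \eqref{eq:avg} for group $B$ and \eqref{eq:cov} for group $A$, both at the rate $\alpha$. \qed

\end{document}
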